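\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Ps}{\mathrm{P}_{\!*}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}

\begin{document}

\title[Normality of the Sensitivity Value]{A Short Proof of the
  Asymptotic Normality of the Sensitivity Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sensitivity value of an observational study measures how much
hidden bias it takes to make a finding insignificant. Zhao showed that
it is asymptotically normal in pair-matched studies, by deriving an
approximate closed formula and expanding it. This paper proves the same
theorem directly from the definition, under the same assumptions and at
every significance level. The proof uses one variance bound,
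Chebyshev's inequality, and the monotonicity of the worst-case
$p$-value. The closed formula is not needed, and its accuracy follows
as a consequence.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Matching makes treated and control subjects comparable in the
covariates that were recorded, but it offers no protection against
those that were not. In the model of \citet[Chapter 4]{rosenbaum2002},
such covariates may alter the odds of treatment within a pair by a
factor of up to $\Gamma$, and the analyst reports the largest $p$-value
$\overline{p}_{\Gamma}$ compatible with that much bias. The point
$\Gamma^{*}$ at which $\overline{p}_{\Gamma}$ reaches the significance
level $\alpha$ was named the \emph{sensitivity value} by
\citet{zhao2019}. The main theorem of that paper states that
$\kappa^{*} = \Gamma^{*}/(1+\Gamma^{*})$ is asymptotically normal.

Zhao's argument has three stages. First, the normal approximation to
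$\overline{p}_{\Gamma}$ is evaluated at $\Gamma^{*}$, which gives an
approximate equation for $\kappa^{*}$. Second, the equation is squared
and solved, and one root is selected. Third, this root is expanded in
the sample size. The last two stages are algebra and could be trimmed.
The probabilistic content lies in the first stage, which is stated there
without a separate proof. It does need one, because the central limit
theorem is assumed at fixed $\Gamma$, while $\Gamma^{*}$ is random and
moves with the sample size.

A small example shows that the sensitivity value and the root are
different statistics. Take $41$ pairs whose outcome differences are all
positive and distinct, and apply Wilcoxon's signed rank test at
one-sided level $0.025$. Then $\overline{p}_{\Gamma} =
\{\Gamma/(1+\Gamma)\}^{41}$, so $\Gamma^{*} \approx 10.62$, whereas the
root corresponds to $\Gamma \approx 8.10$.

The goal of this paper is to replace all three stages by one comparison
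that applies to the exact sensitivity value. We name two points on
either side of the predicted position of $\kappa^{*}$, and we check by
Chebyshev's inequality that the test rejects at one and not at the
other. No equation is solved and nothing is expanded. The normal
approximation is used at a single, nonrandom value of $\Gamma$.

Section~\ref{sec:review} fixes the notation and
Section~\ref{sec:definition} recalls the definition of the sensitivity
value. Section~\ref{sec:distribution} states the theorem, relates the
argument to earlier work and recovers the closed formula.
Section~\ref{sec:discussion} contains some closing remarks. The
complete proof of the theorem is in Appendix~\ref{sec:proof}.

\section{Review: Sensitivity Analysis for Matched Pairs}
\label{sec:review}

We follow the notation of \citet{zhao2019}. There are $I$ matched
pairs, and $Y_i$ is the outcome of the treated subject in pair $i$
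minus that of the control. Each pair receives a score $q_i \ge 0$,
computed from the absolute differences, with $q_i = 0$ when $Y_i = 0$.
The scores are not all zero. For instance, Wilcoxon's test takes $q_i$
to be the rank of $|Y_i|$. The signed score statistic is
\[
  T = \sum_{i=1}^I w_i 1\{Y_i > 0\} \in [0,1],
  \quad\text{where } w_i = \frac{q_i}{\sum_{j=1}^I q_j}.
\]
Put $\sigma_{q,I}^2 = I \sum_{i} w_i^2$, which is at least $1$ by the
Cauchy--Schwarz inequality.

Let $\Ps$ denote probability given the data, so that $T$ and the $w_i$
are constants under $\Ps$. For $\Gamma > 0$ write $\kappa =
\Gamma/(1+\Gamma)$. The \emph{bounding variable} is
$\overline{T}_{\Gamma} = \sum_i w_i B_i$, where the $B_i$ are
independent Bernoulli$(\kappa)$ variables under $\Ps$, and
\[
  \overline{p}_{\Gamma} = \Ps(\overline{T}_{\Gamma} \ge T).
\]
For $\Gamma \ge 1$, this is the largest $p$-value for the hypothesis of
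no treatment effect when the bias is at most $\Gamma$
\citep[Chapter 4]{rosenbaum2002}. That fact explains the interest in
$\overline{p}_{\Gamma}$ but plays no part in the proof.

Zhao's assumption on the scores is that $\sigma_{q,I}^2$ has a finite
limit and that the bounding variable obeys a central limit theorem.
That is, for each fixed $\Gamma$ and each real $x$, as $I \to \infty$,
\begin{equation} \label{eq:bounding-clt}
  \sigma_{q,I}^2 \to \sigma_q^2
  \quad\text{and}\quad
  \Ps\bigg( \frac{\sqrt{I}\,(\overline{T}_{\Gamma} - \kappa)}
  {\sigma_{q,I}\sqrt{\kappa(1-\kappa)}} \ge x \bigg) \to \bar{\Phi}(x),
\end{equation}
where $\sigma_q^2$ is a constant and $\bar{\Phi}$ is the standard
normal tail probability. If the scores are random, it is enough for us
that these limits hold in probability. The cases $\Gamma$ and
$1/\Gamma$ are equivalent, since $\overline{T}_{1/\Gamma}$ is
distributed as $1 - \overline{T}_{\Gamma}$. Because tail probabilities
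are monotone and $\bar{\Phi}$ is continuous, $\sigma_{q,I}$ may be
replaced by $\sigma_q$ in the second limit.

\section{Definition of the sensitivity value}
\label{sec:definition}

We work on the scale of $\kappa$ and write $p(\kappa) =
\overline{p}_{\kappa/(1-\kappa)}$ for $0 < \kappa < 1$.

\begin{definition}[Zhao] \label{def:value}
  For $0 < \alpha < 1$, the \emph{sensitivity value} is
  $\Gamma^{*}_{\alpha} = \inf\{\Gamma > 0 : \overline{p}_{\Gamma} \ge
  \alpha\}$, and the \emph{transformed sensitivity value} is
  \[
    \kappa^{*}_{\alpha}
    = \frac{\Gamma^{*}_{\alpha}}{1 + \Gamma^{*}_{\alpha}}
    = \inf\{\kappa \in (0,1) : p(\kappa) \ge \alpha\}.
  \]
\end{definition}

These sets are nonempty because $p(\kappa) \ge \kappa^I$. The
definition involves the exact tail probability, with no normal
approximation.

\section{Distribution of the sensitivity value}
\label{sec:distribution}

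\subsection{Asymptotic normality}

The remaining assumption concerns the sampling distribution of $T$ when
the data are drawn from a distribution $F$. For some constants $\mu_F$
and $\sigma_F > 0$,
\begin{equation} \label{eq:statistic-clt}
  \frac{\sqrt{I}\,(T - \mu_F)}{\sigma_F} \dto \mathrm{N}(0,1).
\end{equation}
Conclusion \eqref{eq:normal} below is Theorem 1 of \citet{zhao2019}.

\begin{theorem} \label{thm:main}
  Suppose that \eqref{eq:bounding-clt} and \eqref{eq:statistic-clt}
  hold. Fix $0 < \alpha < 1$ and let $b_{\alpha} = \sigma_q
  \bar{\Phi}^{-1}(\alpha) \sqrt{\mu_F(1-\mu_F)}$. Then
  \begin{equation} \label{eq:shift}
    \sqrt{I}\,(T - \kappa^{*}_{\alpha}) \pto b_{\alpha},
  \end{equation}
  and consequently
  \begin{equation} \label{eq:normal}
    \sqrt{I}\,(\kappa^{*}_{\alpha} - \mu_F) \dto
    \mathrm{N}\big({-b_{\alpha}},\, \sigma_F^2\big).
  \end{equation}
\end{theorem}

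The idea of the proof is to generate all the bounding variables from
one set of uniform random numbers. A small change in $\kappa$ then
flips only a small fraction of the $B_i$. It moves the mean of the
bounding variable and leaves the fluctuation about the mean almost
unchanged. Thus, for $\kappa$ near $\mu_F$, the critical value of the
test is about $\kappa + b_{\alpha}/\sqrt{I}$, and it meets $T$ at the
point given by \eqref{eq:shift}.

Both devices that make this precise are classical. Locating the
crossing point of a monotone random function through its values at
chosen points is the method of \citet{hodges1963}; see also
\citet[Lemma 5.10]{vaart1998}. Disposing of a short increment of an
empirical process by its variance is the key step in the proof of the
Bahadur representation by \citet{ghosh1971}. What this paper adds is
their application to $p(\kappa)$, conditionally on the data and at
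points centered on $T$.

In related work, \citet[Section 2.4]{wu2023} interpret the sensitivity
value as a lower confidence limit obtained by inverting a test, which
is the setting in which the first device usually appears.
\citet{bekerman2024} give a higher-order expansion of
$\kappa^{*}_{\alpha}$ under an extra condition on the third moments of
the scores, and they note that it recovers \eqref{eq:normal}. Our
argument needs no such condition, and it does not yield their
higher-order terms.

\subsection{The closed formula}

For computation, Zhao uses a root of the quadratic equation
$I(T-\kappa)^2 = c^2\kappa(1-\kappa)$, where $c = \sigma_{q,I}
\bar{\Phi}^{-1}(\alpha)$. We write it as
\[
  \hat{\kappa}_{\alpha} =
  \frac{2IT + c^2 - c\sqrt{4IT(1-T) + c^2}}{2(I + c^2)}.
\]
For $\alpha \le 1/2$ this is the expression in \citet[Section
3]{zhao2019}. For $\alpha > 1/2$ the other root is required, and
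keeping the sign of $c$ selects it. Under the assumptions of
Theorem~\ref{thm:main},
\begin{equation} \label{eq:formula}
  \kappa^{*}_{\alpha} = \hat{\kappa}_{\alpha} + o_p(I^{-1/2}).
\end{equation}
The original proof takes \eqref{eq:formula} as its input. Here it is a
consequence of \eqref{eq:shift}, as shown in
Appendix~\ref{sec:derivation}.

\section{Discussion}
\label{sec:discussion}

The proof of \eqref{eq:shift} uses \eqref{eq:statistic-clt} only to
know that $T$ converges in probability to a point of $(0,1)$. Given
this, any limit law of $\sqrt{I}(T - \mu_F)$, normal or not, passes to
$\sqrt{I}(\kappa^{*}_{\alpha} - \mu_F)$ with the shift $-b_{\alpha}$.
Since \eqref{eq:shift} is convergence in probability, the same is true
of joint limit laws for finitely many outcomes, statistics or
significance levels.

The restriction to pairs enters through the form of the bounding
variable, a weighted sum of Bernoulli variables with a common success
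probability. Matched sets with several controls do not in general have
this form, and we make no claim about them.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Write $\mu = \mu_F$, $b = b_{\alpha}$ and $s = \sigma_q
\sqrt{\mu(1-\mu)}$. By \eqref{eq:statistic-clt}, $T \pto \mu$. Moreover
$0 < \mu < 1$, since $0 \le T \le 1$ and the normal limit puts mass on
both sides of zero. Thus $s > 0$ and $\bar{\Phi}(b/s) = \alpha$.

Take $B_i = 1\{U_i \le \kappa\}$, where the $U_i$ are independent
uniform variables on $(0,1)$, independent of the data. Each $B_i$ is
nondecreasing in $\kappa$, hence so is $p(\kappa)$. We have
\[
  p(\kappa) = \Ps\big( G(\kappa) \ge \sqrt{I}\,(T - \kappa) \big),
  \quad\text{where }
  G(\kappa) = \sqrt{I} \sum_{i=1}^I w_i
  \big( 1\{U_i \le \kappa\} - \kappa \big).
\]
Up to sign, $G(\kappa) - G(\mu)$ is a centered sum of independent
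Bernoulli$(|\kappa - \mu|)$ variables with weights $\sqrt{I}\,w_i$. Its
variance under $\Ps$ is therefore at most $\sigma_{q,I}^2 |\kappa -
\mu|$.

Fix $\varepsilon > 0$ and put $\kappa_{\pm} = T - (b \mp
2\varepsilon)/\sqrt{I}$. These two points are constants under $\Ps$.
They converge in probability to $\mu$, so they lie in $(0,1)$ with
probability tending to one. On that event, Chebyshev's inequality gives
\begin{align*}
  p(\kappa_-) = \Ps\big(G(\kappa_-) \ge b + 2\varepsilon\big)
  &\le \Ps\big(G(\mu) \ge b + \varepsilon\big)
  + \sigma_{q,I}^2 |\kappa_- - \mu| / \varepsilon^2, \\
  p(\kappa_+) = \Ps\big(G(\kappa_+) \ge b - 2\varepsilon\big)
  &\ge \Ps\big(G(\mu) \ge b - \varepsilon\big)
  - \sigma_{q,I}^2 |\kappa_+ - \mu| / \varepsilon^2.
\end{align*}
By \eqref{eq:bounding-clt} at $\kappa = \mu$, the right sides converge
in probability to $\bar{\Phi}((b+\varepsilon)/s) < \alpha$ and
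$\bar{\Phi}((b-\varepsilon)/s) > \alpha$, respectively. So with
probability tending to one, $p(\kappa_-) < \alpha < p(\kappa_+)$.
Monotonicity then forces $\kappa_- \le \kappa^{*}_{\alpha} \le
\kappa_+$, that is,
\[
  \big| \sqrt{I}\,(T - \kappa^{*}_{\alpha}) - b \big| \le 2\varepsilon.
\]
This proves \eqref{eq:shift}. Hence $\sqrt{I}(\kappa^{*}_{\alpha} -
\mu) = \sqrt{I}(T - \mu) - b + o_p(1)$, and \eqref{eq:normal} follows
from \eqref{eq:statistic-clt} by Slutsky's lemma. \qed

\subsection{Derivation of Equation \eqref{eq:formula}}
\label{sec:derivation}

Since $T \pto \mu_F$ and $c \pto \sigma_q \bar{\Phi}^{-1}(\alpha)$,
\[
  \sqrt{I}\,(T - \hat{\kappa}_{\alpha})
  = \frac{(2T-1)\,c^2/\sqrt{I} + c\sqrt{4T(1-T) + c^2/I}}{2(1 + c^2/I)}
  \pto b_{\alpha}.
\]
Subtracting \eqref{eq:shift} gives $\sqrt{I}(\kappa^{*}_{\alpha} -
\hat{\kappa}_{\alpha}) \pto 0$. \qed

\end{document}
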